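# MINIMAX ESTIMATION OF A BOUNDED LOCATION PARAMETER UNDER ABSOLUTE ERROR AND CONCAVE LOSSES: LOG-CONCAVE DENSITIES AND INTERVALS OF ANY LENGTH

Claude

*Autonomous unpublished manuscript*

Exact minimax estimators of a bounded parameter are known mainly for short intervals on which a two-point prior is least favorable. For absolute error loss this approach fails even for a normal mean. In this paper we treat intervals of arbitrary length. We consider one observation from a location family with log-concave density, and a continuous bowl-shaped loss that satisfies a minimum principle. The principle holds for absolute error, for the quantile losses, and whenever the loss is concave on each side of the origin. We prove that there is always a nondecreasing estimator with values in the interval and constant risk, and that every such estimator is minimax. If the density is positive and strictly log-concave, the minimax estimator is unique and every least favorable prior has the whole interval as its support. If, in addition, the density is smooth and the loss is a quantile loss, the estimator is given by an integral equation, and the least favorable prior consists of two atoms at the end points and a positive density between them. The results rest on a theorem for continuously parametrized families with monotone likelihood ratio: under our losses, every nondecreasing estimator with values in the compact parameter space is Bayes. Its smallest risk is therefore a lower bound for the minimax risk.

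## 1. Introduction

Suppose that a location parameter is known to lie in an interval $[a,b]$. The usual way to find a minimax estimator is to guess a least favorable prior and to examine the risk of its Bayes estimator. Bader and Bischoff (2003) gave general conditions under which a prior with mass in $a$ and $b$ is the right guess. Their theorem has two restrictions, which it shares with most exact results in this area:

- the interval has to be sufficiently short,
- the loss has to be strictly convex and differentiable, so that absolute error is excluded.

In this paper we give an exact description of the minimax estimator for intervals of every length, for all log-concave densities, and for a class of losses that contains absolute error. The class also contains the asymmetric linear losses, the $L_p$-losses with $0<p\le 1$, truncated absolute error, and relative absolute error for a scale parameter.

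The answer is quite unlike the one for squared error. There the least favorable prior for a bounded normal mean has finite support, and the risk of the minimax estimator reaches its maximum at finitely many points. For our losses a minimax estimator with *constant* risk always exists. For a normal mean, as for every positive strictly log-concave density, the support of a least favorable prior is the *whole* interval, however short or long it is.

No prior has to be guessed. We show that every nondecreasing estimator $\delta$ with values in $[a,b]$ is Bayes. The minimax risk $V$ therefore satisfies
$$\min_\theta R(\theta,\delta)\le V\le \max_\theta R(\theta,\delta),$$
and it remains to find such an estimator with constant risk. The main step is to recognize constancy of the risk as the Bayes property in a second decision problem, in which parameter and observation have changed roles. One fixed point argument then solves both problems.

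Section 2 reviews earlier work. The results and examples are stated in Section 3. In Section 4 we study monotone estimators as Bayes estimators. In Section 5 we construct the estimator with constant risk and prove the main theorem. Section 6 deals with the linear losses.

## 2. Historical remarks on bounded parameters and monotone estimators

We shall use the following classical facts; see Wald (1950, Chapter 3).

**Theorem 2.1.** *Let the parameter space and the decision space be compact subsets of $\mathbb R$, let the loss be continuous, and let the density of the observation depend continuously in $L_1$ on the parameter. Then a randomized minimax estimator and a least favorable prior exist, and the minimal Bayes risk for this prior equals the minimax risk. Moreover, every admissible estimator is Bayes.*

Casella and Strawderman (1981) and Zinzius (1981) found the minimax estimator of a normal mean on a short interval under squared error. Their two-point solution was carried over to many other models; Bader and Bischoff (2003) survey this work and prove a general version. For longer intervals the least favorable prior for squared error still has finite support (Ghosh, 1964), but one depends largely on asymptotics (Levit, 1980; Bickel, 1981) or on computation. For a recent computational treatment see Montiel Olea and Zubova (2026).

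Eichenauer-Herrmann and Ickstadt (1992) and Bischoff and Fieger (1993) showed that the two-point solution can fail under absolute error, and that it does fail for a normal mean. We know of no published determination of the minimax estimator in that problem, although its risk serves as a benchmark in the estimation of linear functionals (Donoho, 1994).

The closest exact results for long intervals concern zero-one loss, that is, confidence intervals of fixed width. For symmetric location families with monotone likelihood ratio, Zeytinoglu and Mintz (1984, 1988) obtained minimax rules by equalizing the risk of nondecreasing, piecewise linear estimators with slopes $0$ and $1$. Their construction is tied to that discontinuous loss, which is not covered here. It suggests asking when the following is true.

**Statement 2.2.** *There is a nondecreasing estimator with values in $[a,b]$ whose risk is constant on $[a,b]$, and every such estimator is minimax.*

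The second half of this statement is related to complete class theory. For families with monotone likelihood ratio, Karlin and Rubin (1956) and Brown, Cohen and Strawderman (1976) showed that nothing is lost by using monotone procedures only. For finitely many actions, Karlin (1957) gave conditions on the loss under which, conversely, monotone procedures are Bayes and admissible. They cover a discrete version of absolute error. Under absolute error on an interval, the maximum likelihood estimator is known to be admissible. This is due to Iwasa and Moritani (1997) in the normal case, and to Kucerovsky, Marchand, Payandeh Najafabadi and Strawderman (2009), who showed that it is Bayes for symmetric log-concave densities. Theorem 3.2 below gives the Bayes property for all monotone estimators, and identifies the bowl-shaped losses for which it holds on all compact parameter spaces.

Our condition on the loss is the counterpart of the maximum principle of Frostman (1935). Its connection with equilibrium measures, which appears in the proof of Theorem 3.2(c), is classical in potential theory (Ninomiya, 1957). We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929) much as such lemmas are used in fair division (Stromquist, 1980). In Section 6 we obtain a prior density by taking differences in an equation for posterior quantiles, as Letac, Mattner and Piccioni (2017) did for medians of exponential families. See Barnes, Dytso, Liu and Poor (2023) for a related uniqueness theorem on the whole line.

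## 3. Main results and examples

Let $\Theta\subset\mathbb R$ be compact with $a=\min\Theta<b=\max\Theta$. We observe a real random variable $X$ whose distribution $P_\theta$ has a jointly measurable Lebesgue density $f(x,\theta)$. The decision $t\in[a,b]$ causes the loss $h(t-\theta)$. A randomized estimator $\delta$ has the risk and the Bayes risk
$$R(\theta,\delta)=\int_{\mathbb R}\int_{[a,b]}h(t-\theta)\,\delta(x,dt)\,f(x,\theta)\,dx,\qquad r(\pi,\delta)=\int_\Theta R(\theta,\delta)\,\pi(d\theta).$$
The minimax risk is $V=\inf_\delta\sup_\theta R(\theta,\delta)$, the infimum being taken over all randomized estimators. A prior is least favorable if it maximizes $\inf_\delta r(\pi,\delta)$. For our losses, allowing decisions outside $[a,b]$ would not lower any of these infima.

A *monotone estimator* is a nondecreasing function $\delta:\mathbb R\to\Theta$. Uniqueness of estimators is understood up to Lebesgue null sets. For a finite measure $\nu$ with compact support we put
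$$U_\nu(t)=\int h(t-\theta)\,\nu(d\theta),\qquad t\in\mathbb R.$$

**Assumptions on the loss.**

**A.1** *The function $h:\mathbb R\to[0,\infty)$ is continuous, nonincreasing on $(-\infty,0]$ and nondecreasing on $[0,\infty)$, and $h(s)=0$ if and only if $s=0$.*

**A.2** (Minimum principle) *For every nonzero measure $\nu$ with finite support, $U_\nu$ attains its minimum over $\mathbb R$ at some point of the support of $\nu$.*

If $h$ satisfies A.1 and A.2, then so does $s\mapsto h(-s)$.

A nonnegative function $g$ of two real variables is called TP$_2$ if
$$g(x,\theta)g(x',\theta')\ge g(x,\theta')g(x',\theta)\qquad\text{for }x<x',\ \theta<\theta'.$$
We call it *strictly* TP$_2$ if it is positive and these inequalities are strict.

**Assumptions on the densities.**

**A.3** *The map $\theta\mapsto f(\cdot,\theta)$ is continuous in $L_1$, and $f$ is* TP$_2$ *on $\mathbb R\times\Theta$.*

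**A.4** *The function $f$ is strictly* TP$_2$ *on $\mathbb R\times\Theta$.*

In a location family we write $f(x,\theta)=f(x-\theta)$ and denote the distribution function of $f$ by $F$. If $f$ is log-concave, then A.3 holds. If $f$ is positive and $\log f$ is strictly concave, then A.4 holds as well.

Our main result requires neither symmetry nor differentiability of $f$ and $h$, and there is no condition on $b-a$.

**Theorem 3.1.** *Let $h$ satisfy* A.1 *and* A.2, *let $\Theta=[a,b]$, and let $f(x,\theta)=f(x-\theta)$ with a log-concave density $f$.*

(a) *Statement 2.2 holds. The estimator $\delta^*$ with constant risk can be chosen such that*
$$0\le\delta^*(x')-\delta^*(x)\le x'-x\qquad\text{for }x<x'.\tag{3.1}$$

(b) *The minimax risk is the largest minimal risk of a monotone estimator:*
$$V=\max_{\delta\ \mathrm{monotone}}\ \min_{\theta\in[a,b]}R(\theta,\delta).$$

(c) *If $f$ is positive and strictly log-concave, then $\delta^*$ is the only minimax estimator, and every least favorable prior has support $[a,b]$.*

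The next theorem is not restricted to location families or to intervals.

**Theorem 3.2.** *Let $h$ satisfy* A.1.

(a) *Assume* A.2 *and* A.3. *Let $\delta$ be a monotone estimator and let $K$ be the closure of its range. Then $\delta$ is Bayes with respect to a prior on $K$. Consequently*
$$\min_{\theta\in K}R(\theta,\delta)\le V\le\max_{\theta\in\Theta}R(\theta,\delta).\tag{3.2}$$

(b) *Assume* A.2–A.4. *Then the admissible, the Bayes and the monotone estimators coincide, up to null sets. The minimax estimator is unique. It is characterized as the monotone estimator all of whose values are maximum points of its own risk function.*

(c) *If* A.2 *fails, then there are a finite set $\Theta$ and a number $\sigma>0$ such that some monotone estimator is neither Bayes nor admissible in the family $N(\theta,\sigma^2)$, $\theta\in\Theta$.*

For the linear, or quantile, losses
$$h(s)=\alpha s^++\beta s^-,\qquad \alpha,\beta>0,\quad\alpha+\beta=1,\tag{3.3}$$
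we can describe both the estimator and the prior. Absolute error corresponds, up to a factor $2$, to $\alpha=\beta=1/2$.

**Theorem 3.3.** *Let $h$ be given by* (3.3), *let $\Theta=[a,b]$, and let $f(x,\theta)=f(x-\theta)$, where $f$ is positive, continuously differentiable and strictly log-concave.*

(a) *The equation*
$$F(\xi(\theta)-\theta)=\alpha+\beta\int_a^\theta f(\xi(t)-\theta)\,dt-\alpha\int_\theta^b f(\xi(t)-\theta)\,dt,\qquad\theta\in[a,b],\tag{3.4}$$
*has exactly one nondecreasing solution $\xi:[a,b]\to\mathbb R$. This solution is continuously differentiable with $\xi'\ge1$, and the minimax estimator is*
$$\delta^*(x)=\begin{cases}a,&x\le\xi(a),\\ \xi^{-1}(x),&\xi(a)<x<\xi(b),\\ b,&x\ge\xi(b).\end{cases}$$

(b) *The least favorable prior is unique. It is the only probability measure $\pi$ on $[a,b]$ with*
$$\int\big(\mathbf 1\{\theta\le t\}-\beta\big)f(\xi(t)-\theta)\,\pi(d\theta)=0\qquad\text{for all }t\in(a,b).\tag{3.5}$$
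*It has positive masses in $a$ and $b$. On $(a,b)$ it has a density which extends to a continuous positive function on $[a,b]$.*

Among convex losses, the linear ones are the only ones for which Theorem 3.1 can hold.

**Proposition 3.1.** *Let $\Theta=[a,b]$, and let $h$ be convex and satisfy* A.1. *Suppose that $h$ is not linear on at least one of the intervals $[a-b,0]$ and $[0,b-a]$. Then, for all sufficiently large $\sigma$, no estimator with values in $[a,b]$ has constant risk in the family $N(\theta,\sigma^2)$, $\theta\in\Theta$.*

**Remark 3.1.** The results apply to a sample whenever there is a real sufficient statistic whose distribution satisfies the assumptions. Samples without such a statistic are not treated. Theorem 3.2(a) also covers the binomial and Poisson families: adding an independent uniform variable on $(0,1)$ to the observation gives an equivalent experiment which satisfies A.3. We do not claim that A.2 is necessary for Statement 2.2 outside the class of convex losses.

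We close this section with examples.

**Example 3.1 (Concave losses).** Let $h$ satisfy A.1 and be concave on $(-\infty,0]$ and on $[0,\infty)$. Then $U_\nu$ is concave between neighboring support points of $\nu$, and it does not decrease as $t$ moves away from the convex hull of the support. Hence A.2 holds. This covers (3.3), $\min(|s|,c)$, $\log(1+|s|)$ and $|s|^p$ with $0<p\le1$. Different functions may be used on the two sides of the origin. By Proposition 3.1, the $L_p$-loss satisfies Statement 2.2 for all log-concave densities and all intervals if and only if $p\le1$.

**Example 3.2 (Scale parameters).** Suppose we observe $\sigma W$, where $\sigma\in[e^a,e^b]$ and $\log W$ has a log-concave density. Let the estimate $d$ cause the loss $|d/\sigma-1|^p$ with $0<p\le1$. Taking logarithms gives a location problem with $h(s)=|e^s-1|^p$. Between neighboring support points, $U_\nu(t)$ is a concave function of $e^t$, so A.2 holds and Theorem 3.1 applies. Part (c) applies, for instance, to the gamma, Weibull, lognormal and $F$ distributions.

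**Example 3.3 (Bounded normal mean).** Let $X\sim N(\theta,1)$, $|\theta|\le m$, and $h(s)=|s|$. For every $m>0$, the minimax estimator is obtained as in Theorem 3.3(a) from the unique nondecreasing solution of
$$2\Phi(\xi(\theta)-\theta)-1=\int_{-m}^m\operatorname{sgn}(\theta-t)\,\varphi(\xi(t)-\theta)\,dt.$$
By (3.2), the accuracy of any monotone approximation can be read off from its own risk function. For example, the projection of $\kappa X$ onto $[-m,m]$, with $\kappa>0$, has risk
$$\int_{-m}^\theta\Phi(t/\kappa-\theta)\,dt+\int_\theta^m\Phi(\theta-t/\kappa)\,dt.$$
For $\kappa=1/2$, Taylor expansion shows that this equals $m-\sqrt{2/\pi}\,m^2+O(m^4)$ as $m\to0$, uniformly in $\theta$. Hence $V$ has the same expansion. For $m=1$ and $\kappa=0.63$, numerical evaluation gives values between $0.472$ and $0.479$, which then also enclose $V$.

**Example 3.4 (Exponential distribution).** Let $f(z)=e^{-z}$ for $z\ge0$, let $\Theta=[0,m]$, and let $h$ be given by (3.3). For the estimator of Theorem 3.1(a) put $\xi(t)=\inf\{x:\delta^*(x)>t\}$. We show in Section 6 that
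$$\xi(\theta)=\theta-\log\big(\beta+V-\beta(\theta-\delta^*(\theta))\big),\quad0\le\theta<m,\qquad\quad V=\alpha\int_0^me^{-\xi(t)}\,dt,\tag{3.6}$$
and that $\xi(0)=-\log(\beta+V)>0$. The estimator vanishes up to $\xi(0)$. The first equation therefore gives $\xi$ on $[0,\xi(0)]$, hence $\delta^*$ on $[\xi(0),\xi(\xi(0))]$, and so on. Each step advances by at least $\xi(0)$, so finitely many steps suffice for every $m$. The second equation then determines $V$. When one step suffices, it gives $V=\alpha\beta m/(\alpha+\beta e^m)$.

## 4. Monotone estimators as Bayes estimators

We first show that, under the minimum principle, a Bayes estimator takes its values in the support of the prior.

**Lemma 4.1.** *Assume* A.1 *and* A.2. *Let $Y\subset\mathbb R$, let $\pi$ be a nonzero finite measure with compact support $K$, and let $g$ be strictly* TP$_2$ *on $Y\times K$, with $g(y,\cdot)$ integrable with respect to $\pi$ for every $y$. Put*
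$$\Psi_y(t)=\int h(t-\theta)g(y,\theta)\,\pi(d\theta).$$
*Then there is a nondecreasing function $\eta:Y\to K$ such that $\eta(y)$ minimizes $\Psi_y$ over $\mathbb R$ for every $y$. It is the only minimizer for all but countably many $y$.*

*Proof.* Fix $y$ and approximate the measure $g(y,\theta)\pi(d\theta)$ weakly by nonzero measures $\nu_n$ with finite support in $K$. Then $U_{\nu_n}\to\Psi_y$ locally uniformly. By A.2, each $U_{\nu_n}$ has a minimizer in $K$. A limit point $\eta(y)\in K$ of these minimizers minimizes $\Psi_y$.

Now let $y<y'$, let $t$ minimize $\Psi_y$, and let $t'$ minimize $\Psi_{y'}$. We claim that
$$t\le t'\quad\text{if at least one of }t,t'\text{ belongs to }K.\tag{4.1}$$
Suppose that $t'<t$, and put $D(\theta)=h(t-\theta)-h(t'-\theta)$. By A.1, $D$ is nonnegative on $(-\infty,t']$, nonincreasing on $[t',t]$ and nonpositive on $[t,\infty)$, with $D(t')>0>D(t)$. Choose a zero $\theta_1\in(t',t)$ of $D$.

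The ratio $\Lambda(\theta)=g(y',\theta)/g(y,\theta)$ is positive and strictly increasing on the compact set $K$. Hence there is a $c>0$ such that $\Lambda<c$ on $K\cap(-\infty,\theta_1)$ and $\Lambda>c$ on $K\cap(\theta_1,\infty)$. Thus $D(\Lambda-c)\le0$ on $K$, with strict inequality wherever $D\ne0$. The open set $\{D\ne0\}$ contains $t$ and $t'$, so it has positive $\pi$-measure. It follows that
$$0>\int D(\theta)(\Lambda(\theta)-c)g(y,\theta)\,\pi(d\theta)=\big[\Psi_{y'}(t)-\Psi_{y'}(t')\big]+c\big[\Psi_y(t')-\Psi_y(t)\big].$$
Both brackets are nonnegative. This contradiction proves (4.1).

By (4.1), $\eta$ is nondecreasing. If $\Psi_y$ has a minimizer $t_y>\eta(y)$, then $t_y\le\eta(y')$ for all $y'>y$. The intervals $(\eta(y),t_y)$ are therefore disjoint, and there are only countably many such $y$. Minimizers below $\eta(y)$ are treated in the same way. □

Let $\Sigma=\{w\in[0,1]^{n+1}:w_0+\dots+w_n=1\}$. The lemma of Knaster, Kuratowski and Mazurkiewicz (1929) states that closed sets $C_0,\dots,C_n\subset\Sigma$ have a common point if every $w\in\Sigma$ lies in some $C_i$ with $w_i>0$. In the next lemma the weights may depend nonlinearly on $w$. This freedom is needed in Section 5.

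**Lemma 4.2.** *Assume* A.1 *and* A.2. *Let $S=\{s_0<\dots<s_n\}$, and let $Y\subset\mathbb R$ be a Borel set of positive Lebesgue measure. Suppose that $g_0,\dots,g_n:\Sigma\times Y\to[0,\infty)$ satisfy the following conditions:*

(i) *$g_i(w,y)$ is continuous in $w$ for every $y$;*

(ii) *$g_i(w,\cdot)=0$ if $w_i=0$;*

(iii) *for every $w$, the function $(y,i)\mapsto g_i(w,y)$ is strictly* TP$_2$ *on $Y\times\{i:w_i>0\}$.*

*Then for every nondecreasing $\tau:Y\to S$ there is a $w\in\Sigma$ such that, for almost all $y\in Y$, the point $\tau(y)$ minimizes*
$$t\mapsto\sum_{i=0}^nh(t-s_i)\,g_i(w,y),\qquad t\in\mathbb R.$$

*Proof.* For $w\in\Sigma$, apply Lemma 4.1 to counting measure on $\{s_i:w_i>0\}$, and call the resulting function $\eta_w$. Let $Q$ be a probability measure equivalent to Lebesgue measure on $Y$, and put
$$\Gamma_i(w)=Q(\eta_w=s_i),\qquad\gamma_i=Q(\tau=s_i).$$
Suppose that $w^{(k)}\to w$ and that $\eta_w(y)$ is the only minimizer at $(w,y)$. By (i) and the finiteness of $S$, we have $\eta_{w^{(k)}}(y)=\eta_w(y)$ for large $k$. This applies to almost all $y$, so $\Gamma_i$ is continuous by dominated convergence.

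The sets $C_i=\{w:\Gamma_i(w)\ge\gamma_i\}$ are therefore closed. Since $\eta_w$ only takes values $s_i$ with $w_i>0$,
$$\sum_{i:w_i>0}\Gamma_i(w)=1\ge\sum_{i:w_i>0}\gamma_i.$$
Thus every $w$ lies in some $C_i$ with $w_i>0$, and the sets $C_i$ have a common point $w$. As the $\Gamma_i(w)$ and the $\gamma_i$ both sum to one, $\Gamma_i(w)=\gamma_i$ for all $i$.

Finally, $\{\eta_w\le s_i\}$ and $\{\tau\le s_i\}$ are initial segments of $Y$ with the same $Q$-measure. They differ by a null set, and so $\eta_w=\tau$ almost everywhere. □

To pass to limits, let $H$ be the maximum and $\omega$ the modulus of continuity of $h$ on $[a-b,b-a]$. For every estimator,
$$|R(\theta,\delta)-R(\theta',\delta)|\le\omega(|\theta-\theta'|)+H\|f(\cdot,\theta)-f(\cdot,\theta')\|_1.$$
Hence all risk functions are continuous under A.1 and A.3.

**Lemma 4.3.** *Assume* A.1 *and* A.3, *and let $K\subset\Theta$ be compact. Let $f_n(x,\theta)$, $\theta\in K$, be jointly measurable densities with $\sup_{\theta\in K}\|f_n(\cdot,\theta)-f(\cdot,\theta)\|_1\to0$, and let $R_n$ denote the risk under $f_n$. Let $\delta_n$ be nonrandomized estimators converging pointwise to $\delta$.*

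(a) *$R_n(\cdot,\delta_n)\to R(\cdot,\delta)$ uniformly on $K$.*

(b) *If each $\delta_n$ is Bayes under $f_n$ for a prior on $K$, then $\delta$ is Bayes under $f$ for a prior on $K$.*

*Proof.* We have
$$|R_n(\theta,\delta_n)-R(\theta,\delta)|\le H\|f_n(\cdot,\theta)-f(\cdot,\theta)\|_1+\int\omega(|\delta_n(x)-\delta(x)|)f(x,\theta)\,dx.$$
The integral tends to zero for each $\theta$. The convergence is uniform because $\omega\le H$ and $\{f(\cdot,\theta):\theta\in K\}$ is compact in $L_1$. This proves (a).

For (b), pass to a subsequence along which the priors $\pi_n$ converge weakly to a prior $\pi$ on $K$. For any randomized estimator $\delta'$,
$$\int R_n(\theta,\delta_n)\,\pi_n(d\theta)\le\int R_n(\theta,\delta')\,\pi_n(d\theta).$$
The integrands converge uniformly to the continuous functions $R(\cdot,\delta)$ and $R(\cdot,\delta')$. Hence $r(\pi,\delta)\le r(\pi,\delta')$. □

*Proof of Theorem 3.2.* (a) First let $\delta$ have the finite range $S=\{s_0<\dots<s_n\}$. Put $Y=\{x:\sum_kf(x,s_k)>0\}$. For $0<\varepsilon<1$ define densities
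$$f_\varepsilon(x,s_i)=c_{i,\varepsilon}\,e^{\varepsilon s_i\arctan x}\sum_{k=0}^n\varepsilon^{(i-k)^2}f(x,s_k),$$
where the $c_{i,\varepsilon}$ are normalizing constants. The kernel $\varepsilon^{(i-k)^2}$ is TP$_2$. By the Cauchy–Binet formula the sum is TP$_2$ in $(x,i)$, and it is positive exactly for $x\in Y$. The exponential factor makes $f_\varepsilon$ strictly TP$_2$ on $Y\times S$.

Lemma 4.2, with $g_i(w,x)=w_if_\varepsilon(x,s_i)$ and $\tau=\delta$, shows that $\delta$ minimizes the posterior loss almost everywhere for some prior $w$ on $S$. So $\delta$ is Bayes under $f_\varepsilon$. As $\varepsilon\to0$ we have $f_\varepsilon(\cdot,s_i)\to f(\cdot,s_i)$ in $L_1$. By Lemma 4.3(b), $\delta$ is Bayes under $f$ for a prior on $S$.

For a general monotone $\delta$, choose a finite $1/n$-net in $K$. Let $\delta_n(x)$ be the point of the net nearest to $\delta(x)$, taking the smaller one in case of a tie. Then $\delta_n$ is monotone with finite range in $K$, and $\delta_n\to\delta$. Lemma 4.3(b) gives a prior $\pi$ on $K$ for which $\delta$ is Bayes. Hence $V\ge r(\pi,\delta)\ge\min_KR(\cdot,\delta)$. The upper bound in (3.2) is trivial.

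(b) Given a prior $\pi$, apply Lemma 4.1 with $g=f$ on the set $Y=\{x:\int f(x,\theta)\pi(d\theta)<\infty\}$, whose complement is a null set. It shows that the Bayes estimator is unique, and that it has a nondecreasing version with values in the support of $\pi$. Thus Bayes estimators are monotone and, being unique, admissible. Monotone estimators are Bayes by (a), and admissible estimators are Bayes by Theorem 2.1.

Let $\pi$ be least favorable. By Theorem 2.1 a minimax estimator exists, and every minimax estimator is Bayes with respect to $\pi$. So it is unique and has a monotone version with values in the support of $\pi$. Its risk is continuous, is at most $V$, and has $\pi$-average $V$. The risk therefore equals $V$ on that support. Conversely, suppose that all values of a monotone estimator are maximum points of its risk. Then the two bounds in (3.2) agree, and the estimator is minimax.

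(c) Among the measures violating A.2, choose one, $\nu$, whose support $S$ has the fewest points. Then $|S|\ge2$, and there is a $t$ with $U_\nu(t)<\min_SU_\nu$. Take $\Theta=S$. By A.1, $t\in[a,b]$.

Choose a nondecreasing $\tau:\mathbb R\to S$ which maps the standard normal distribution to the uniform distribution on $S$. Suppose that, for every $\sigma$, the estimator $\tau(x/\sigma)$ is Bayes in the family $N(\theta,\sigma^2)$ for some prior $\pi_\sigma$. Let $\sigma\to\infty$ along a sequence for which $\pi_\sigma\to\pi$. Comparison with constant estimators gives
$$\frac1{|S|}\sum_{s\in S}U_\pi(s)\le U_\pi(t')\qquad\text{for all }t'\in[a,b].$$
Hence $U_\pi$ equals a constant $c$ on $S$, and $U_\pi(t)\ge c$.

Let $\kappa$ be the largest number for which $\nu'=\nu-\kappa\pi$ is nonnegative. Then
$$U_{\nu'}(t)\le U_\nu(t)-\kappa c<\min_SU_\nu-\kappa c=\min_SU_{\nu'}.$$
So $\nu'$ is nonzero, violates A.2, and has a smaller support than $\nu$. This contradicts the choice of $\nu$. For some $\sigma$ the estimator $\tau(x/\sigma)$ is therefore not Bayes, and by Theorem 2.1 it is not admissible. □

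## 5. An estimator with constant risk

In this section $\Theta=[a,b]$ and $f(x,\theta)=f(x-\theta)$. We write $P_y$ for the distribution with density $f(\cdot-y)$, for any $y\in\mathbb R$. Until the proof of Theorem 3.1, we assume that $f$ is positive and strictly log-concave.

Fix $n\ge1$, and put $\varepsilon=(b-a)/n$ and $s_i=a+i\varepsilon$ for $i=0,\dots,n$. For $w\in\Sigma$ define
$$u_i=F^{-1}(w_0+\dots+w_{i-1}),\qquad i=0,\dots,n+1,$$
so that $-\infty=u_0\le u_1\le\dots\le u_{n+1}=\infty$. All intervals below are understood as subsets of $\mathbb R$. Define a monotone estimator by
$$\delta_w(x)=s_i\qquad\text{for }x\in\big(u_i+s_i-\tfrac\varepsilon2,\ u_{i+1}+s_i+\tfrac\varepsilon2\big].$$
These intervals form a partition of $\mathbb R$. If $\delta_w(x)=s_i<s_k=\delta_w(x')$, then $u_{i+1}\le u_k$ are finite and $x'-x>s_k-s_i-\varepsilon$. Thus
$$0\le\delta_w(x')-\delta_w(x)\le x'-x+\varepsilon\qquad\text{for }x<x'.\tag{5.1}$$

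Shortening each interval of the partition by $\varepsilon/2$ at both ends leaves
$$J_i=(u_i+s_i,\ u_{i+1}+s_i],$$
which is empty exactly when $w_i=0$. We put
$$\widetilde\Psi_{w,y}(t)=\sum_{i=0}^nh(s_i-t)\,P_y(J_i).$$
This has the form of a posterior loss in a second decision problem. There the location $y$ is the observation, the value $s_i$ of the estimator is the parameter, and the loss is reflected. The next lemma connects the two problems.

**Lemma 5.1.** *For $k=1,\dots,n$ and $y_k=s_k-\varepsilon/2$,*
$$R(s_k,\delta_w)-R(s_{k-1},\delta_w)=\widetilde\Psi_{w,y_k}(s_k)-\widetilde\Psi_{w,y_k}(s_{k-1}).$$

*Proof.* Let $Z$ have the distribution $P_{y_k}$. The left-hand side is the expectation of
$$h\big(\delta_w(Z+\tfrac\varepsilon2)-s_k\big)-h\big(\delta_w(Z-\tfrac\varepsilon2)-s_{k-1}\big).\tag{5.2}$$
If $Z\in J_i$, both values of the estimator are $s_i$, and (5.2) equals $h(s_i-s_k)-h(s_i-s_{k-1})$.

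Otherwise $Z\in(u_i+s_{i-1},u_i+s_i]$ for some $i\in\{1,\dots,n\}$ with $u_i$ finite. Then $\delta_w(Z+\varepsilon/2)=s_i$ and $\delta_w(Z-\varepsilon/2)=s_{i-1}$. Since $s_i-s_k=s_{i-1}-s_{k-1}$, the difference (5.2) vanishes. Taking expectations gives the assertion. □

The risk is thus constant on the grid if, in the second problem, it is Bayes to round the observation to the nearest grid point. This can be arranged.

**Lemma 5.2.** *Under* A.1 *and* A.2 *there is a $w\in\Sigma$ with*
$$R(s_0,\delta_w)=R(s_1,\delta_w)=\dots=R(s_n,\delta_w).$$

*Proof.* We apply Lemma 4.2 to the loss $s\mapsto h(-s)$, with $Y=\mathbb R$ and
$$g_i(w,y)=P_y(J_i)=F(u_{i+1}+s_i-y)-F(u_i+s_i-y).$$
Condition (i) holds because $F$ is a homeomorphism from $[-\infty,\infty]$ onto $[0,1]$. Condition (ii) holds because $J_i$ is empty when $w_i=0$. If $w_i>0$, then $J_i$ has positive length and $g_i(w,\cdot)>0$. If $i<k$ and $w_iw_k>0$, then $J_i$ lies to the left of $J_k$. For $y<y'$, A.4 therefore gives
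$$\begin{aligned}&g_i(w,y)g_k(w,y')-g_i(w,y')g_k(w,y)\\&\qquad=\int_{J_i}\int_{J_k}\big[f(x-y)f(x'-y')-f(x-y')f(x'-y)\big]\,dx'\,dx>0.\end{aligned}$$
This is condition (iii).

Let $\tau(y)$ be the grid point nearest to $y$, the smaller one in case of a tie. Lemma 4.2 yields a $w$ such that $\tau(y)$ minimizes $\widetilde\Psi_{w,y}$ for almost all $y$. Now $\widetilde\Psi_{w,y}(t)$ is continuous in $y$. Letting $y$ tend to $y_k$ from the left and from the right shows that both $s_{k-1}$ and $s_k$ minimize $\widetilde\Psi_{w,y_k}$. By Lemma 5.1, $R(s_k,\delta_w)=R(s_{k-1},\delta_w)$ for every $k$. □

*Proof of Theorem 3.1.* (a) Let $f$ now be any log-concave density. Convolve it with the density of $N(0,1/n)$, multiply by $e^{-x^2/n}$, and normalize. Since convolution preserves log-concavity, the resulting density $f_n$ is positive and strictly log-concave. Moreover $f_n\to f$ in $L_1$.

Let $\delta_n$ be the estimator of Lemma 5.2 for $f_n$ and the grid with $n+1$ points. By Helly's theorem, a subsequence converges pointwise to a monotone estimator $\delta^*$. It satisfies (3.1) because of (5.1). Along this subsequence $R_n(\cdot,\delta_n)\to R(\cdot,\delta^*)$ uniformly, by Lemma 4.3(a). The $n$th of these functions is constant on a grid of mesh $(b-a)/n$, and the limit is continuous. Hence $R(\cdot,\delta^*)$ is constant on $[a,b]$.

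By (3.2), every monotone estimator with constant risk has risk $V$, and so is minimax.

(b) By (3.2), $\min_\theta R(\theta,\delta)\le V$ for every monotone $\delta$. Equality holds for $\delta^*$.

(c) Uniqueness follows from Theorem 3.2(b). Let $\pi$ be least favorable. Then $\delta^*$ is Bayes with respect to $\pi$. By Lemma 4.1, $\delta^*(x)$ lies in the support of $\pi$ for almost all $x$, and by continuity for all $x$. The range of $\delta^*$ is an interval. It therefore suffices to show that $\inf\delta^*=a$ and $\sup\delta^*=b$.

Suppose that $a'=\inf\delta^*>a$. By (3.1),
$$\delta^*(z+a)-a\ \ge\ \delta^*(z+a')-a'\ \ge\ 0\qquad\text{for all }z.$$
Hence $h(\delta^*(z+a)-a)\ge h(\delta^*(z+a')-a')$. As $z\to-\infty$, the two sides tend to $h(a'-a)>0$ and to $0$. Integrating against the positive density $f$ gives $R(a,\delta^*)>R(a',\delta^*)$, which is impossible. The argument at $b$ is the same. □

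**Remark 5.1.** If $f$ is positive and strictly log-concave, one may take $f_n=f$ in this proof. By uniqueness, the whole sequence $\delta_n$ then converges pointwise to $\delta^*$. The minimax estimator can thus be approximated by solving the $n$ equations of Lemma 5.2, with an error in maximal risk that is controlled by (3.2).

*Proof of Proposition 3.1.* Suppose that estimators $\delta_k$ with constant risk exist for a sequence $\sigma_k\to\infty$. After passing to a subsequence, the distribution of the decision of $\delta_k$ under $\theta=a$ converges weakly to a probability measure $\mu$ on $[a,b]$. The total variation distance between $N(\theta,\sigma_k^2)$ and $N(a,\sigma_k^2)$ tends to zero. The risks therefore converge to $\int h(t-\theta)\mu(dt)$, and this function is constant in $\theta\in[a,b]$.

The function
$$t\mapsto h(t-a)+h(t-b)-2h\big(t-\tfrac{a+b}2\big)$$
is continuous and nonnegative, and its $\mu$-integral is zero. So it vanishes on the support of $\mu$. For each $t$ in this support, the convex function $\theta\mapsto h(t-\theta)$ is therefore affine on $[a,b]$.

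This is impossible for $a<t<b$, since the function then vanishes at $\theta=t$ and is positive at both end points. Thus $\mu$ is concentrated on $\{a,b\}$. It charges both points, because otherwise the limiting risk would not be constant. Hence $h$ is linear on $[a-b,0]$ and on $[0,b-a]$, contrary to the assumption. □

## 6. The minimax estimator and the least favorable prior for linear losses

We keep the location family on $\Theta=[a,b]$ and let $h$ be given by (3.3). For a monotone estimator $\delta$ put
$$\xi(t)=\inf\{x:\delta(x)>t\}\in[-\infty,\infty],\qquad a\le t<b,$$
and, with the convention $f(\pm\infty)=0$,
$$G(\theta)=\beta\int_a^\theta f(\xi(t)-\theta)\,dt-\alpha\int_\theta^bf(\xi(t)-\theta)\,dt.$$

**Lemma 6.1.** *For a monotone estimator $\delta$,*
$$R(\theta,\delta)=\beta\int_a^\theta F(\xi(t)-\theta)\,dt+\alpha\int_\theta^b\big(1-F(\xi(t)-\theta)\big)\,dt.\tag{6.1}$$
*This function is absolutely continuous, with derivative $F(\xi(\theta)-\theta)-\alpha-G(\theta)$ almost everywhere. In particular, the risk is constant if and only if* (3.4) *holds for almost all $\theta$.*

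*Proof.* Formula (6.1) follows by taking expectations in
$$h(\delta-\theta)=\beta\int_a^\theta\mathbf 1\{\delta\le t\}\,dt+\alpha\int_\theta^b\mathbf 1\{\delta>t\}\,dt.$$
For fixed $t$, regard the integrand of (6.1) as a function of $\theta$. It is absolutely continuous on each side of $t$, with derivative $\alpha f(\xi(t)-\theta)$ for $\theta<t$ and $-\beta f(\xi(t)-\theta)$ for $\theta>t$. At $\theta=t$ it jumps by $F(\xi(t)-t)-\alpha$. Integrating its increments over $t$ and using Fubini's theorem, we obtain
$$R(\theta,\delta)-R(a,\delta)=\int_a^\theta\big[F(\xi(v)-v)-\alpha-G(v)\big]\,dv.\qquad\square$$

**Lemma 6.2.** *Under the assumptions of Theorem 3.3, let $\xi$ belong to the estimator $\delta^*$ of Theorem 3.1. Then the restriction of $\xi$ to $(a,b)$ extends to a continuously differentiable function on $[a,b]$ which satisfies* (3.4), *$\xi'\ge1$ and $\delta^*(\xi(t))=t$.*

*Proof.* We have seen that $\delta^*$ is continuous and that its range contains $(a,b)$. Hence $\xi$ is finite on $(a,b)$ and $\delta^*(\xi(t))=t$ there. By (3.1), $\xi(t')-\xi(t)\ge t'-t$ for $t<t'$.

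Since $f$ is bounded and continuous, $G$ is continuous on $[a,b]$. By Lemma 6.1, both one-sided limits of the monotone function $\xi$ satisfy
$$F(\xi(\theta\pm)-\theta)=\alpha+G(\theta).$$
As $F$ is injective, $\xi$ is continuous on $(a,b)$.

Next we show that $\xi$ is bounded. The image under $\xi$ of Lebesgue measure on $(a,b)$ has the density $(\delta^*)'$. This density is integrable and at most $1$, and $f$ is positive. Thus
$$\int_a^bf(\xi(t)-\theta)\,dt=\int_{\mathbb R}f(x-\theta)\,(\delta^*)'(x)\,dx<1.$$
It follows that $\alpha+G(a)>0$ and $\alpha+G(b)<1$. So $\xi(a+)$ and $\xi(b-)$ are finite, and $\xi$ extends continuously to a solution of (3.4) on $[a,b]$.

Since $f$ is continuously differentiable, so is $G$. The same is then true of $\xi(\theta)=\theta+F^{-1}(\alpha+G(\theta))$. □

**Lemma 6.3.** *In the situation of Lemma 6.2, put $\psi=-f'/f$, and let $\pi$ be a nonzero finite measure on $[a,b]$ satisfying* (3.5). *Then $\pi(\{a\})>0$ and $\pi(\{b\})>0$. On $(a,b)$, $\pi$ has the density*
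$$q(t)=\xi'(t)\int h\big(\psi(\xi(t)-\theta)-\psi(\xi(t)-t)\big)\,\frac{f(\xi(t)-\theta)}{f(\xi(t)-t)}\,\pi(d\theta),\tag{6.2}$$
*and this function is continuous and positive on $[a,b]$.*

*Proof.* Letting $t\downarrow a$ and $t\uparrow b$ in (3.5) gives
$$\begin{aligned}\pi(\{a\})f(\xi(a)-a)&=\beta\int f(\xi(a)-\theta)\,\pi(d\theta)>0,\\ \pi(\{b\})f(\xi(b)-b)&=\alpha\int f(\xi(b)-\theta)\,\pi(d\theta)>0.\end{aligned}$$
For $a<t<t'<b$, subtracting the equations (3.5) at $t$ and $t'$ yields
$$\int_{(t,t']}f(\xi(t')-\theta)\,\pi(d\theta)=-\int\big(\mathbf 1\{\theta\le t\}-\beta\big)\big[f(\xi(t')-\theta)-f(\xi(t)-\theta)\big]\,\pi(d\theta).$$
The right-hand side is $O(t'-t)$ uniformly, and $f$ is bounded away from zero on compact sets. Hence the distribution function of $\pi$ is Lipschitz on $(a,b)$. Dividing by $t'-t$ and letting $t'\downarrow t$, we find that its right derivative is
$$\frac{\xi'(t)}{f(\xi(t)-t)}\int\big(\mathbf 1\{\theta\le t\}-\beta\big)\,\psi(\xi(t)-\theta)\,f(\xi(t)-\theta)\,\pi(d\theta).$$
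By (3.5) we may replace $\psi(\xi(t)-\theta)$ by $\psi(\xi(t)-\theta)-\psi(\xi(t)-t)$. Since $\psi$ is strictly increasing, this difference is positive for $\theta<t$, where it is multiplied by $\alpha$. It is negative for $\theta>t$, where it is multiplied by $-\beta$. This proves (6.2).

The integrand in (6.2) is continuous on $[a,b]^2$ and positive for $\theta\ne t$. As $\pi$ has mass in both $a$ and $b$, the function $q$ is continuous and positive on $[a,b]$. □

*Proof of Theorem 3.3.* (a) Lemma 6.2 gives a solution $\xi$ with the stated properties, and the formula for $\delta^*$. Let $\tilde\xi$ be any nondecreasing real solution of (3.4). It is continuous, because the right-hand side of (3.4) is continuous in $\theta$. Define the monotone estimator
$$\tilde\delta(x)=a+\int_a^b\mathbf 1\{\tilde\xi(t)<x\}\,dt.$$
For $a\le t<b$ we have $\tilde\delta(x)>t$ if and only if $x>\tilde\xi(t)$. By Lemma 6.1, $\tilde\delta$ has constant risk. Theorem 3.1 shows that $\tilde\delta=\delta^*$ almost everywhere, and hence $\tilde\xi=\xi$.

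(b) Let $\pi$ be least favorable, and put $\nu_x(d\theta)=f(x-\theta)\pi(d\theta)$. The point $\delta^*(x)$ minimizes $U_{\nu_x}$ for almost all $x$, and by continuity for all $x$. For the loss (3.3) this means that $\delta^*(x)$ is a $\beta$-quantile of the posterior. Thus, for $a<t<t'<b$,
$$\nu_{\xi(t)}([a,t])\ge\beta\,\nu_{\xi(t)}([a,b]),\qquad\nu_{\xi(t')}([a,t])\le\beta\,\nu_{\xi(t')}([a,b]).$$
Letting $t'\downarrow t$ gives (3.5). The form of $\pi$ now follows from Lemma 6.3.

Let $\tilde\pi$ be another probability measure satisfying (3.5), with density $\tilde q$ as in Lemma 6.3. Put
$$\kappa=\min\Big\{\frac{\pi(\{a\})}{\tilde\pi(\{a\})},\ \frac{\pi(\{b\})}{\tilde\pi(\{b\})},\ \min_{t\in[a,b]}\frac{q(t)}{\tilde q(t)}\Big\}.$$
The measure $\pi-\kappa\tilde\pi$ is nonnegative and satisfies (3.5). Either it has no mass in one of the end points, or its continuous density has a zero in $[a,b]$. By Lemma 6.3 it is the zero measure. Hence $\kappa=1$ and $\pi=\tilde\pi$. □

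*Proof of the assertions in Example 3.4.* Let $\delta$ be a continuous monotone estimator with $\delta(x)\le x$ for $x\ge0$, so that $\xi(t)\ge t$. For the exponential density, $F(z)+f(z)=\mathbf 1\{z\ge0\}$. Hence (6.1) gives
$$R(\theta,\delta)+G(\theta)=\beta\int_0^\theta\mathbf 1\{\xi(t)\ge\theta\}\,dt=\beta(\theta-\delta(\theta)).$$
By Lemma 6.1, the risk satisfies almost everywhere the linear differential equation
$$\frac{d}{d\theta}R(\theta,\delta)=R(\theta,\delta)+\beta-e^{\theta-\xi(\theta)}-\beta(\theta-\delta(\theta)),\qquad R(0,\delta)=\alpha\int_0^me^{-\xi(t)}\,dt.$$
Since $\xi$ is right-continuous, the risk equals a constant $c$ if and only if (3.6) holds with $\delta$ and $c$ in place of $\delta^*$ and $V$. In that case $c=V$ by Theorem 3.1.

To apply this to $\delta^*$ it suffices, by (3.1), to show that $a'=\delta^*(0)$ is zero. If $a'>0$, then $\delta^*(z)\ge\delta^*(z+a')-a'\ge0$ for $z\ge0$, and the first inequality is strict for large $z$. This would give $R(0,\delta^*)>R(a',\delta^*)$.

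Finally, $X+\log\beta$ has the constant risk $-\beta\log\beta$, and projecting it onto $[0,m]$ does not increase the risk. Hence $\beta+V\le\beta(1-\log\beta)<1$, which shows that $\xi(0)>0$. □

## References

Bader, G. and Bischoff, W. (2003). Old and new aspects of minimax estimation of a bounded parameter. In *Mathematical Statistics and Applications: Festschrift for Constance van Eeden*. IMS Lecture Notes Monogr. Ser. 42.

Barnes, L.P., Dytso, A., Liu, J. and Poor, H.V. (2023). $L^1$ estimation: on the optimality of linear estimators. arXiv:2309.09129.

Bickel, P.J. (1981). Minimax estimation of the mean of a normal distribution when the parameter space is restricted. *Ann. Statist.* 9, 1301–1309.

Bischoff, W. and Fieger, W. (1993). On least favourable two point priors and minimax estimators under absolute error loss. *Metrika* 40, 283–298.

Brown, L.D., Cohen, A. and Strawderman, W.E. (1976). A complete class theorem for strict monotone likelihood ratio with applications. *Ann. Statist.* 4, 712–722.

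Casella, G. and Strawderman, W.E. (1981). Estimating a bounded normal mean. *Ann. Statist.* 9, 870–878.

Donoho, D.L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22, 238–270.

Eichenauer-Herrmann, J. and Ickstadt, K. (1992). Minimax estimators for a bounded location parameter. *Metrika* 39, 227–237.

Frostman, O. (1935). *Potentiel d'équilibre et capacité des ensembles avec quelques applications à la théorie des fonctions.* Thesis, Lund University.

Ghosh, M.N. (1964). Uniform approximation of minimax point estimates. *Ann. Math. Statist.* 35, 1031–1047.

Iwasa, M. and Moritani, Y. (1997). A note on the admissibility of the maximum likelihood estimator for a bounded normal mean. *Statist. Probab. Lett.* 32, 99–105.

Karlin, S. (1957). Pólya type distributions. III. Admissibility for multi-action problems. *Ann. Math. Statist.* 28, 839–860.

Karlin, S. and Rubin, H. (1956). The theory of decision procedures for distributions with monotone likelihood ratio. *Ann. Math. Statist.* 27, 272–299.

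Knaster, B., Kuratowski, C. and Mazurkiewicz, S. (1929). Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fund. Math.* 14, 132–137.

Kucerovsky, D., Marchand, É., Payandeh Najafabadi, A.T. and Strawderman, W.E. (2009). On the Bayesianity of maximum likelihood estimators of restricted location parameters under absolute value error loss. *Statist. Decisions* 27, 145–168.

Letac, G., Mattner, L. and Piccioni, M. (2017). The medians for exponential families and the normal law. arXiv:1708.03789.

Levit, B.Ya. (1980). On asymptotic minimax estimates of the second order. *Theory Probab. Appl.* 25, 552–568.

Montiel Olea, J.L. and Zubova, E. (2026). Approximate minimax estimation of a bounded normal mean via stochastic mirror ascent. arXiv:2607.05350.

Ninomiya, N. (1957). Étude sur la théorie du potentiel pris par rapport au noyau symétrique. *J. Inst. Polytech. Osaka City Univ. Ser. A* 8, 147–179.

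Stromquist, W. (1980). How to cut a cake fairly. *Amer. Math. Monthly* 87, 640–644.

Wald, A. (1950). *Statistical Decision Functions.* Wiley, New York.

Zeytinoglu, M. and Mintz, M. (1984). Optimal fixed size confidence procedures for a restricted parameter space. *Ann. Statist.* 12, 945–957.

Zeytinoglu, M. and Mintz, M. (1988). Robust fixed size confidence procedures for a restricted parameter space. *Ann. Statist.* 16, 1241–1253.

Zinzius, E. (1981). Minimaxschätzer für den Mittelwert $\theta$ einer normalverteilten Zufallsgröße mit bekannter Varianz bei vorgegebener oberer und unterer Schranke für $\theta$. *Math. Operationsforsch. Statist. Ser. Statist.* 12, 551–557.
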